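# When an accident file identifies its own under-reporting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Police files miss many accidents, and the chance that an accident is recorded depends on the injuries it causes. This bias is usually corrected with a second source of data. We study when the file alone suffices. We consider accidents with at least two actors, each having one of finitely many profiles, under two structural assumptions. The probability of being recorded is an unknown function of the injuries only, and the profile of one actor does not alter the joint law of the injuries of the others. Exposure is unknown, and accidents without casualty may be missing altogether.

Suppose that the injuries follow a threshold model with a suitably analytic link, such as the logit or probit, and a light-tailed unobserved violence of impact. For sufficiently many profiles with generic ratings, we prove that the reporting function is identified up to scale, against all nonparametric competitors, if and only if the violence is not constant. For binary injuries and three ordered profiles, we determine all the reporting functions compatible with the file under arbitrary dependence, with matching upper and lower stability bounds. This second result needs three actors if accidents without casualty are missing. We derive rate-optimal confidence sets and, when identification is stable, an oracle inequality for the ranking risk on the road.

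**Keywords:** ascertainment bias, car safety, identification, oracle inequality, under-reporting.

## 1 Introduction

### 1.1 Background

Ouni, Denis, Chauvel and Chambaz [13] rank generational classes of vehicles by passive safety, using the French police file of injury accidents. They point out two difficulties. First, the injuries of the actors of one accident are dependent. Second, the file is incomplete: deaths are almost always reported, whereas other casualties often are not [1]. They handle the first difficulty by weighting. They leave the second one aside, so their ranking describes the file rather than the road, and they suggest a correction by capture-recapture with a medical registry [2].

We show that the first difficulty can resolve the second. Suppose that the other actor of my accident is frail. This does not change my risk of injury, but it changes the chance that my accident is recorded. If our injuries are dependent, it therefore changes my *apparent* risk in the file. A correct reweighting must remove this spurious effect. The question is whether only one reweighting does so.

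### 1.2 Corrections of selection bias

Selecting clusters through the outcomes of their members is the ascertainment problem of genetics [10]. When the selection mechanism is unknown, three kinds of answers are common.

The first is to estimate only what selection leaves unchanged, such as odds ratios [14] or the parameters of a conditional likelihood [9]. In accidentology, paired comparisons [7] and the restriction to crashes with a death in the other vehicle [12] use the companion of an actor to deal with a *known* selection rule. We borrow from them the idea of exploiting the companion.

The second is to use a covariate that is unrelated to selection given the outcome, together with its distribution in the population [6, 15]. For accidents this distribution is the exposure, which we do not assume known.

The third is to use a constraint on the unselected law, as in the study of publication bias in [4]. The closest work to ours is that of Evans and Didelez [8], who show that marginal constraints in discrete models can identify selection *generically*. Our Proposition 1 is an instance of their principle. No such result can hold for all laws when selection depends on the outcome [5]. Moreover, a generic result says nothing about the laws used to model accidents, which are exchangeable and so form a null set. Theorems 2 and 3 decide which laws are exceptional in two broad classes. To the best of our knowledge, both are new.

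### 1.3 Data

We use one list of recorded accidents, giving the profile and the severity of injury of each actor. We need no registry, no count of unrecorded accidents and no fleet distribution.

### 1.4 Methodology

Our model restricts neither the dependence between actors nor the form of the reporting function. It requires that reporting depend on the injuries only, and that the profile of an actor not interfere with the injuries of the others.

Theorem 2 concerns threshold models on any finite severity scale, with an analytic link, a light-tailed violence of impact and enough generic profiles. It states that reporting is identified exactly when the violence varies from one accident to another. The proof follows the complex zeros of the conditional Laplace transforms of the violence.

Theorem 3 concerns binary injuries with three ordered profiles, and assumes no latent structure. It reduces the unknown reporting probabilities, about $2^J$ of them for $J$ actors, to one tilt per actor. It says exactly which tilts are invisible and measures, up to constants, how visible the others are. It requires $J\ge3$ when accidents without casualty are never recorded.

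### 1.5 Organization of the article

Section 2 presents the model and Section 3 the statistical challenge. Section 4 contains the identification results. Section 5 turns them into confidence sets and an oracle inequality. Section 6 gives a numerical illustration and Section 7 a discussion. All proofs are in the appendix.

## 2 Data and their distribution

### 2.1 Modelling

We work within one stratum of accidents. These share a number $J\ge2$ of actors and any observed circumstances that matter for reporting, such as the type of road. An accident is a triple $(X,Z,W)$.

1. $X_j\in\{1,\dots,K\}$ is the *profile* of actor $j$, for instance an age bracket or a generation of restraint system.
2. $Z_j\in\{0,\dots,m-1\}$, with $m\ge2$, is the severity of injury of actor $j$. We call $Z=(Z_1,\dots,Z_J)$ the *pattern*.
3. $W$ gathers all other variables.

Let $P(z|x)$ be the conditional law of $Z$ given $X$ on the road, and let $R$ indicate that the accident is recorded. We observe $n$ independent draws from the law of $(X,Z,W)$ given $R=1$. The law of $X$ on the road, called the exposure, is unknown.

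Let $\mathcal Z$ be the set of patterns that can be recorded. The file is *untruncated* if $\mathcal Z$ contains all patterns, and *truncated* if it contains all of them but $(0,\dots,0)$. We treat both cases.

A *$j$-line* is a set of $m$ patterns that differ only in coordinate $j$. We label it by the common value $\zeta$ of $z_{-j}=(z_i)_{i\ne j}$, and write $(\zeta,l)$ for its element with $z_j=l$. A line is *recorded* if it is contained in $\mathcal Z$. In a truncated file, this means $\zeta\neq0$.

### 2.2 Assumptions

The following assumptions are in force throughout.

**A1.** For every $j$, the law of $Z_{-j}$ given $X=x$ does not depend on $x_j$.

**A2.** $\Pr(R=1|X,Z,W)=\rho(Z)$, where $\rho$ is positive on $\mathcal Z$ and zero elsewhere.

**A3.** Every pair $(x,z)$ has positive probability on the road.

Assumption **A1** implies that the law of the injuries of any group of actors depends on their own profiles only. It holds if the injuries are functions of each actor's own profile and of unobserved variables that are independent of $X$ within the stratum. These variables may be shared in any way. Under **A2**, the function $\rho$ need not be monotone, symmetric or parametric.

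Let $\mathcal P$ be the set of positive conditional laws that satisfy **A1**. The law of $Z$ given $X$ in the file is
$$T_{P,\rho}(z|x)=\frac{\rho(z)P(z|x)}{\sum_{z'\in\mathcal Z}\rho(z')P(z'|x)},\qquad z\in\mathcal Z .$$
Since the exposure is unknown, the law of $X$ in the file puts no further constraint on $\rho$.

## 3 Statistical challenge: recovering the road from the file

A function $\rho':\mathcal Z\to(0,1]$ is *compatible* with the file if $T_{P',\rho'}=T_{P,\rho}$ for some $P'\in\mathcal P$. We say that *reporting is identified* if every compatible $\rho'$ is proportional to $\rho$.

In that case, weighting by $1/\rho$ recovers the law of $(X,Z,W)$ on the road given $Z\in\mathcal Z$. An untruncated file thus gives absolute risks. A truncated file gives relative risks between profiles: for $l\ge1$ and $i\ne j$, it gives $P(Z_j\ge l|x)/P(Z_i\ge1|x)$, whose denominator does not depend on $x_j$. If one pattern is known to be always reported, then $\rho$ itself is identified, and so is the proportion of unrecorded accidents with a pattern in $\mathcal Z$.

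We also need a quantitative notion. Fix $0<\eta\le\min_{x,z}P(z|x)$, and let $\mathcal W_\eta$ be the set of functions from $\mathcal Z$ to $[\eta,1]$. For $\rho,\rho'\in\mathcal W_\eta$, put $w=\rho/\rho'$ and
$$d(\rho,\rho')=\max_{\mathcal Z}\log w-\min_{\mathcal Z}\log w,\qquad \delta(\rho')=\inf_{P'\in\mathcal P}\|T_{P,\rho}-T_{P',\rho'}\|,$$
where $\|\cdot\|$ is the maximum over $(x,z)$. Thus $d$ measures how wrong $\rho'$ is, and $\delta$ measures how visible the error is. We call $P$ *stable* if, for every such $\eta$, there is a finite $C$ for which
$$d(\rho,\rho')\le C\,\delta(\rho')\qquad\text{for all }\rho,\rho'\in\mathcal W_\eta. \tag{1}$$
Stability implies identification. The competitor $P'$ always ranges over the whole of $\mathcal P$.

## 4 Shifting from the recorded accidents to all accidents

### 4.1 A rank condition

We begin with a sufficient condition that can be read from the file. Given an actor $j$, profiles $x_{-j}$ and two recorded $j$-lines $\zeta\ne\zeta'$, form the $K\times2m$ matrix whose row $y$ lists the values of $T_{P,\rho}(\cdot|x)$ on the two lines when $x_j=y$.

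**Proposition 1.** *Suppose that, for every $j$ and every recorded $j$-line $\zeta$, one of these matrices has rank $2m-1$. Then $P$ is stable, and the kernel of that matrix is spanned by a vector of the form $\big(a/\rho(\zeta,\cdot),\,-a'/\rho(\zeta',\cdot)\big)$ with $a,a'>0$.*

*If $K\ge2m-1$, this condition holds for Lebesgue-almost every $P\in\mathcal P$, unless the file is truncated and $J=m=2$.*

The easy proof is given in Section A.2.

### 4.2 Threshold models

In a *threshold model*, each accident has an unobserved violence of impact $S\in\mathbb R$, independent of $X$. Given $(X,S)$ the injuries are independent, and
$$\Pr(Z_j\ge l\,|X,S)=F(S+\theta_{X_j}-c_l),\qquad 1\le l\le m-1. \tag{2}$$
Here $F$ is a strictly increasing distribution function, $c_1<\dots<c_{m-1}$ are thresholds, and $\theta_x$ is the *rating* of profile $x$.

**Theorem 2.** *Let $P$ follow (2), with $J\ge2$ and $m\ge2$, and let the file be truncated or not. Assume that $F$ extends to a bounded holomorphic function on a strip around the real axis, and that $Ee^{\xi S}<\infty$ for all real $\xi$.*

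*(a) If $S$ is almost surely constant, reporting is not identified, whatever the profiles.*

*(b) If $S$ is not almost surely constant and $K\ge6m^2$, then for Lebesgue-almost every $\theta\in\mathbb R^K$ the law $P$ is stable. In particular, reporting is identified.*

The logit, probit and complementary log-log links satisfy the condition on $F$. Bounded and Gaussian variables satisfy the condition on $S$. The null set in (b) may depend on $F$, the thresholds and the law of $S$.

This is not identification by functional form. The analyst need not know $F$, the ratings or the law of $S$, nor even that (2) holds, since competitors are only required to satisfy **A1**. The proof is given in Section A.3.

### 4.3 The special case of binary injuries

When $m=2$, as in [13], no latent structure is needed. Write
$$\pi_j(\zeta,y)=\Pr(Z_j=1\,|\,Z_{-j}=\zeta,\ X_{-j}=x_{-j},\ X_j=y),$$
leaving $x_{-j}$ implicit. We assume that three of the profiles are ordered.

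**A4.** $K\ge3$, and $\pi_j(\zeta,y+1)\ge\pi_j(\zeta,y)+\eta$ for $y=1,2$, all $j$, all $x_{-j}$ and all recorded $j$-lines $\zeta$.

This ordering is visible in the file, because reporting multiplies the odds of $\pi_j(\zeta,y)$ by a factor that does not depend on $y$.

For $\lambda>0$, let $u_j(\zeta,y)=1+(\lambda-1)\pi_j(\zeta,y)$ and
$$\sigma_j(\lambda)=\max\big|u_j(\zeta,y)u_j(\zeta',y')-u_j(\zeta,y')u_j(\zeta',y)\big| .$$
The maximum is over $x_{-j}$, profiles $y,y'$ and recorded $j$-lines $\zeta,\zeta'$. Let $\mathbf 1=(1,\dots,1)$, and let $e_j$ be the $j$th unit vector. We split $w=\rho/\rho'$ into tilts $\lambda_j$ and a residual interaction $\iota$:
$$\lambda_j=\frac{w(\mathbf 1)}{w(\mathbf 1-e_j)},\qquad \iota=\max_{z\in\mathcal Z}\Big|\log\frac{w(z)}{w(\mathbf 1)}+\sum_j(1-z_j)\log\lambda_j\Big| .$$

**Theorem 3.** *Let $m=2$ and assume **A4**. Suppose that the file is untruncated, or that $J\ge3$. There is a constant $C$, depending only on $(\eta,J,K)$, such that for all $\rho,\rho'\in\mathcal W_\eta$,*
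$$C^{-1}\delta(\rho')\ \le\ \iota+\sum_{j=1}^J\sigma_j(\lambda_j)\ \le\ C\,\delta(\rho'). \tag{3}$$
*Moreover, $\rho'$ is compatible if and only if $\rho/\rho'$ is proportional to $\prod_j\lambda_j^{z_j}$ on $\mathcal Z$ and $\sigma_j(\lambda_j)=0$ for every $j$.*

Under these assumptions, all the interactions of $\log\rho$ are identified, uniformly over the dependence between actors. Only $J$ tilts remain in doubt. Each minor in $\sigma_j(\lambda)$ is a polynomial of degree at most two in $\lambda$ that vanishes at $1$. Each tilt is therefore either determined, confined to two values, or entirely free.

For latent variable models, the exceptions are explicit.

**Corollary 4.** *Let $m=2$, and suppose that the file is untruncated or that $J\ge3$.*

*(a) Let $S$ be a variable of any dimension, independent of $X$. Suppose that, given $(X,S)$, the injuries are independent with probabilities $g_{X_j}(S)\in(0,1)$, where $g_1<g_2<g_3$. Then reporting fails to be identified if and only if there are $\kappa\notin[0,1]$, numbers $a_x$ and a function $b$ such that*
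$$g_x(S)=\kappa+a_x\,b(S)\quad\text{almost surely, for all }x .$$

*(b) Let $P$ follow (2), with $\theta_1<\theta_2<\theta_3$ and $S$ in a fixed compact interval. Assume that $F$ has a positive $C^2$ density $f$ with $(\log f)''<0$. Then*
$$\delta(\rho')\ \asymp\ \iota+\operatorname{Var}(S)\sum_j|\log\lambda_j| ,$$
*with constants that do not depend on the law of $S$.*

Part (b) covers the three links named above. Three arbitrary distinct ratings then suffice.

The restriction on truncated pairs cannot be dropped from (a). Take $J=2$ and $g_x=a_xb$, with $b(S)$ not constant. The three recorded probabilities are proportional to those of two independent actors with risks $a_xEb(S)^2/Eb(S)$. Reporting is then not identified, although only $\kappa=0$ fits. The proofs of Theorem 3 and Corollary 4 are given in Sections A.4 and A.5.

## 5 Building confidence sets and a corrected ranking

### 5.1 Confidence sets

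Assume that $\rho\in\mathcal W_\eta$, and work conditionally on the observed profiles. Let $n_0$ be the smallest number of recorded accidents with a given value of $X$, and let $\widehat T$ be the empirical version of $T_{P,\rho}$. For $\alpha\in(0,1)$, set
$$\varepsilon_n=\sqrt{\frac{\log(2K^Jm^J/\alpha)}{2n_0}},\qquad \mathcal C=\Big\{\rho'\in\mathcal W_\eta:\ \inf_{P'\in\mathcal P}\|\widehat T-T_{P',\rho'}\|\le\varepsilon_n\Big\},$$
with $\mathcal C=\mathcal W_\eta$ if $n_0=0$. This is a test inversion in the manner of [3].

**Proposition 5.** *(a) With probability at least $1-\alpha$, we have $\rho\in\mathcal C\subset\{\rho':\delta(\rho')\le2\varepsilon_n\}$.*

*(b) Let $\mathcal C'$ be any confidence set for $\rho$ that has level $1-\alpha$ over $\mathcal P\times\mathcal W_\eta$. Under $(P,\rho)$, it contains each $\rho'\in\mathcal W_\eta$ with probability at least $1-\alpha-\delta(\rho')\sqrt{nm^J}/\eta$.*

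Coverage does not require identification. When $n_0\asymp n$, the set $\mathcal C$ excludes every $\rho'$ for which $\delta(\rho')$ exceeds a large multiple of $n^{-1/2}$. No valid set can reliably exclude a $\rho'$ for which it is below a small multiple.

Still for $n_0\asymp n$, the $d$-diameter of $\mathcal C$ is $O(n^{-1/2})$ under Theorem 2(b), with probability at least $1-\alpha$. Under Corollary 4(b), it is at most of order
$$\min\Big\{1,\ \frac1{\operatorname{Var}(S)\sqrt n}\Big\}. \tag{4}$$
This order is optimal if $\alpha<1/2$ and $2\eta\le\rho\le1/2$. To see this, apply (b) to $\rho'(z)=\rho(z)\exp(-h\sum_jz_j)$, where $h$ is a small multiple of (4).

### 5.2 An oracle inequality on the road

Let $s_1,\dots,s_L$ be scoring functions trained on independent data. Let $\ell(s,O,O')\in[0,1]$ be a symmetric loss of two accidents, such as the ranking loss of [13]. Let $\mathcal R(s)$ be its expectation when $O,O'$ are drawn independently *from the road*, given $Z\in\mathcal Z$. Denote the recorded accidents by $O^1,\dots,O^n$. Choose any $\widehat\rho\in\mathcal C$, or any $\widehat\rho\in\mathcal W_\eta$ if $\mathcal C$ is empty, and let $\widehat k$ minimize
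$$k\mapsto\sum_{i\ne i'}\frac{\ell(s_k,O^i,O^{i'})}{\widehat\rho(Z^i)\,\widehat\rho(Z^{i'})} .$$

**Proposition 6.** *If $P$ is stable, with constant $C$ in (1), then with probability at least $1-2\alpha$,*
$$\mathcal R(s_{\widehat k})\le e^{4C\varepsilon_n}\left(\min_{k}\mathcal R(s_k)+\frac2{\eta^2}\sqrt{\frac{\log(2L/\alpha)}{n-1}}\right).$$

The oracle inequality of [13] concerns the law of the recorded accidents. Proposition 6 concerns the accidents that took place, and uses no outside data. Both propositions are proved in Section A.6.

## 6 Illustration

Take $J=m=2$ and two equally likely levels of violence. Let the injury probabilities at these levels be $(0.1,0.4)$, $(0.2,0.7)$ and $(0.4,0.8)$ for profiles 1, 2 and 3. Let accidents with zero, one and two casualties be recorded with probabilities $0.2$, $0.5$ and $1$. Suppose that a first actor of profile 1 meets the three profiles in 2000, 1000 and 3000 accidents. Table 1 gives the expected file.

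| profile of actor 2 | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| 1 | 234 | 165 | 165 | 170 |
| 2 | 90 | 150 | 50 | 150 |
| 3 | 198 | 630 | 105 | 540 |

Table 1: Expected numbers of recorded accidents, by pattern, in a synthetic example.

In the file, the first actor is injured in 44% to 46% of the accidents. The true risk is 25%. A paired comparison in the last row gives a relative risk of $1170/645\approx1.81$. The true value is $2.4$.

The table has rank three, and its kernel is spanned by $(5,2,-6,-3)$. As in Proposition 1, this gives $\rho(0,0)/\rho(0,1)=2/5$ and $\rho(1,0)/\rho(1,1)=1/2$. Exchanging the actors gives $\rho(0,0)/\rho(1,0)=2/5$. The weights $(5,2,2,1)$ restore both true values. If $\rho(1,1)=1$ is known, they also restore the three totals.

The whole signal lies in the small differences between the apparent risks of the three rows. Large files are therefore needed, as (4) suggests.

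## 7 Discussion

The violence of impact is absent from the file used in [13], and the dependence it creates is treated there as an obstacle. In the models of Theorem 2, this dependence is both necessary and sufficient for the file to reveal its own under-reporting.

The assumptions are substantive. The mass of the opposing vehicle violates **A1**, so it belongs in the definition of the stratum and not in the profile. The same goes for any attribute that predicts the violence of impact. If reporting has the form $\rho(Z)r(S)$ in a latent model, our results apply to the population in which the law of $S$ is reweighted by $r$, and $r$ is not recovered.

Some questions remain open. The bound $K\ge6m^2$ is not optimized. Outside threshold models, we have not classified the exceptional laws for $m\ge3$, nor for truncated binary pairs. We have not applied the method to real data. A comparison with the registry-based estimates of [2] would be a natural first test.

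## A Appendix

### A.1 Preliminary reductions

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend on $(\eta,J,K,m)$. In Sections A.2 and A.3 they may also depend on $P$. Fix $\rho,\rho'\in\mathcal W_\eta$ and $P'\in\mathcal P$, and let $w=\rho/\rho'$ and $\varepsilon=\|T_{P,\rho}-T_{P',\rho'}\|$. The quantities that we wish to bound by $O(\varepsilon)$ are bounded, so we may assume that $\varepsilon$ is small.

**The basic relation.** Let $\bar\rho(x)$ and $\bar\rho'(x)$ be the denominators of $T_{P,\rho}$ and $T_{P',\rho'}$. Since $T_{P,\rho}\ge\eta^2$, we have $P'(z|x)\asymp\bar\rho'(x)$ on $\mathcal Z$. The probability $P'(Z_i\ge1|x)$ depends on $x_i$ only. Hence $\bar\rho'(x)\asymp\bar\rho'(\tilde x)$ whenever $x$ and $\tilde x$ share a coordinate, and so for all $x,\tilde x$.

In the untruncated case, $\bar\rho'\asymp1$. In the truncated case we arrange this by multiplying $P'$ by a constant, which preserves the linear equations **A1**. With $N=\bar\rho/\bar\rho'$, we obtain
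$$N(x)P'(z|x)=w(z)P(z|x)+O(\varepsilon),\qquad N(x)\asymp1,\quad P'(z|x)\asymp1\qquad(z\in\mathcal Z). \tag{5}$$
Summing over a recorded $j$-line $\zeta$ gives
$$\sum_l w(\zeta,l)P(\zeta,l|x)=N(x)\,P'(Z_{-j}=\zeta|x_{-j})+O(\varepsilon). \tag{6}$$

**Lines suffice.** If $\log w$ has oscillation $O(\varepsilon)$ on every recorded line, then $d(\rho,\rho')=O(\varepsilon)$. Indeed, starting from a pattern with $z_k\neq0$, raise the other coordinates to $m-1$ one at a time, then raise $z_k$. All the lines used are recorded. In an untruncated file, the zero pattern lies on a recorded line too.

**Reduction to pairs.** Let $J\ge3$. Fix two actors, and fix the profiles and injuries of all the others. In a truncated file, require that one of these injuries be nonzero. We call the resulting $m^2$ patterns a *recorded face*. Every recorded line lies in such a face.

By **A1**, the mass of the face under $P$ or $P'$ does not depend on the two free profiles. The conditional laws on the face therefore satisfy **A1** and (5), as an untruncated system with two actors.

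### A.2 Proof of Proposition 1

Let $H$ be the matrix defined in Section 4.1, with $P$ in place of $T_{P,\rho}$. The two matrices differ by positive scalings of rows and columns, so they have the same rank. Write $P(\zeta)=P(Z_{-j}=\zeta|x_{-j})$, and likewise for $P'$.

By **A1**, the kernel of $H$ contains the vector equal to $1/P(\zeta)$ on the first line and to $-1/P(\zeta')$ on the second. If the rank is $2m-1$, this vector spans the kernel, and undoing the scalings gives the stated form. By (6),
$$H\,\big(w(\zeta,\cdot)/P'(\zeta),\ -w(\zeta',\cdot)/P'(\zeta')\big)^{\top}=O(\varepsilon).$$
This last vector is thus within $O(\varepsilon)$ of the kernel, so $w(\zeta,\cdot)$ is constant up to $O(\varepsilon)$. Since lines suffice, $P$ is stable.

For the second claim, each recorded $j$-line $\zeta$ has a companion $\zeta'\ne\zeta$, except in the excluded case. The minors of $H$ are polynomials in $P$, so it is enough to find one law for which the rank is $2m-1$. Let $i$ be a coordinate in which $\zeta$ and $\zeta'$ differ, and take
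$$P(z|x)=m^{-J}\big[1+a(x_j,z_j)+b(z_i)\,c(x_j,z_j)\big].$$
Here $a,b,c$ are small, each sums to zero over its injury argument, and $b(\zeta_i)\ne b(\zeta'_i)$. Then $P\in\mathcal P$. The columns of $H$ span the constants and the vectors $a(\cdot,l)$ and $c(\cdot,l)$, $1\le l\le m-1$. These can be chosen linearly independent when $K\ge2m-1$. ∎

### A.3 Proof of Theorem 2

For (a), the injuries are independent given $X$. For any positive nonconstant function $u$, let $w(z)=\prod_ju(z_j)$. The law proportional to $wP(\cdot|x)$ is a product law in $\mathcal P$, so a multiple of $\rho/w$ is compatible.

Part (b) rests on a lemma about two actors with arbitrary real ratings $s$ and $t$. Put $M=m-1$. Let $I=\{0,\dots,M\}$ in the untruncated case and $I=\{1,\dots,M\}$ in the truncated case. For a real function $\varphi$ on $I\times\{0,\dots,M\}$, define
$$A_z(\varphi;s,t)=E\big[\varphi(z,Z_2)\,\big|\,Z_1=z\big],\qquad z\in I .$$

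**Lemma 7.** *Assume the hypotheses of Theorem 2, that $S$ is not constant, and that $|I|\ge2$. Suppose that $A_z(\varphi;s,t)-A_{z'}(\varphi;s,t)$ does not depend on $t$, for all $s\in\mathbb R$ and $z,z'\in I$. Then $\varphi(z,l)$ does not depend on $l$.*

*Proof.* Let $p_s(z)=\Pr(Z_1=z)$, and introduce the entire functions
$$\Lambda_{z,s}(\xi)=E\big[e^{\xi S}\,\big|\,Z_1=z\big],\qquad V_z(\xi)=\sum_{l=1}^M\big(\varphi(z,l)-\varphi(z,l-1)\big)e^{-\xi c_l}.$$
The density $f=F'$ is bounded, and
$$\partial_tA_z(\varphi;s,t)=\sum_{l=1}^M\big(\varphi(z,l)-\varphi(z,l-1)\big)\,E\big[f(S+t-c_l)\,\big|\,Z_1=z\big].$$
The Fourier transform of this function of $t$ is $\widehat f(\omega)V_z(i\omega)\Lambda_{z,s}(i\omega)$. Since $\widehat f$ does not vanish near $0$, the hypothesis gives
$$V_z\Lambda_{z,s}=V_M\Lambda_{M,s}\quad\text{on }\mathbb C,\qquad z\in I,\ s\in\mathbb R. \tag{7}$$
If one $V_z$ vanishes identically, they all do, and the lemma holds. We suppose that none does and seek a contradiction.

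*A recursion.* Let $\Phi_r(\xi)=E[e^{\xi S}F(S+r)]$ and $\Phi_\infty(\xi)=Ee^{\xi S}$. Then $\Phi_r\to\Phi_\infty$ pointwise as $r\to\infty$. Set $\Delta=\infty$ in the untruncated case, and $\Delta=c_M-c_1>0$ in the truncated case. With $r=s-c_M$, (2) yields
$$p_s(M)\Lambda_{M,s}=\Phi_r,\qquad\sum_{z\in I}p_s(z)\Lambda_{z,s}=\Phi_{r+\Delta}.$$
Let $\Pi=\prod_{z\in I}V_z$. By (7),
$$\Pi\,\Phi_{r+\Delta}=G_r\,\Phi_r,\qquad\text{where}\quad G_r=\sum_{z\in I}\frac{p_s(z)}{p_s(M)}\,V_M\prod_{z'\in I\setminus\{z\}}V_{z'} . \tag{8}$$
Each $G_r$ is a linear combination of exponentials $e^{\beta\xi}$, with $\beta$ in a fixed finite set $\mathcal B$ and coefficients continuous in $r$. By (8), $G_r$ is not identically zero.

*The zeros of $G_r$ cannot move.* Suppose that $G_r(\xi_0)=0$ and $\Pi(\xi_0)\ne0$. Then $\Phi_{r+\Delta}(\xi_0)=0$. If $\Delta$ is finite, iterating (8) gives $\Phi_{r+k\Delta}(\xi_0)=0$ for all $k\ge1$. In both cases $\Phi_\infty(\xi_0)=0$.

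All the zeros of all the $G_r$ therefore lie in the zero set of $\Pi\Phi_\infty$, which is discrete. Apply the argument principle on a small circle around each point of this set. The multiplicity of the point as a zero of $G_r$ is continuous in $r$, hence constant.

*Conclusion.* The functions $G_r$ and $G_0$ have order at most one and the same zeros. By Hadamard's factorization theorem, $G_r(\xi)=e^{a_r\xi+b_r}G_0(\xi)$. Linear independence of exponentials forces $a_r$ into the finite set $\mathcal B-\mathcal B$. Taking logarithmic derivatives at a point where $G_0\neq0$ shows that $a_r$ is continuous in $r$. Hence $a_r=a_0=0$.

Put $\Psi_r=\Phi_r/\Phi_r(0)$. By (8), the meromorphic function $\Psi_{r+\Delta}/\Psi_r$ is a constant multiple of $G_0/\Pi$. It equals $1$ at the origin, so it does not depend on $r$. Letting $r\to\infty$ shows that it is identically $1$. Thus $\Psi_r=\Psi_{r+\Delta}$, and by iteration $\Psi_r=\Psi_\infty$.

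By uniqueness of Fourier transforms, $F(S+r)$ is almost surely constant. This is impossible, because $F$ is strictly increasing and $S$ is not constant. ∎

We now prove (b).

**Step 1: two actors, with $|I|\ge2$.** For $z,z'\in I$ and $\tau=(s,t,t')\in\mathbb R^3$, consider the following polynomial in $w$:
$$Q_\tau(w)=A_z(w;s,t)A_{z'}(w;s,t')-A_z(w;s,t')A_{z'}(w;s,t).$$
Consider also the polynomials obtained by exchanging the two actors. By (6), $A_z(w;\theta_x,\theta_y)$ is, up to $O(\varepsilon)$, the product of $N(x,y)$ and a function of $(x,z)$. Hence $Q_\tau(w)=O(\varepsilon)$ whenever the entries of $\tau$ are among $\theta_1,\dots,\theta_K$.

For fixed $z,z'$, the polynomial $Q_\tau$ is bilinear in $w(z,\cdot)$ and $w(z',\cdot)$. The family $(Q_\tau)_{\tau\in\mathbb R^3}$ thus spans a space of some dimension $k\le m^2$. Its coefficients are real-analytic in $\tau$, by the assumption on $F$. The determinant of $(Q_{\tau_1},\dots,Q_{\tau_k})$ in a basis of this space is a nonzero analytic function on $\mathbb R^{3k}$, so it is nonzero almost everywhere. Therefore, if $K\ge3m^2$, the triples of actual ratings span the whole space for almost every $\theta$. For such $\theta$, we have $Q_\tau(w)=O(\varepsilon)$ for *every* fixed $\tau\in\mathbb R^3$.

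We claim that the positive common zeros of these polynomials are constant. If $w$ is such a zero, let $t'\to\infty$, so that $A_z(w;s,t')\to w(z,M)$. Lemma 7 then applies to $\varphi(z,l)=w(z,l)/w(z,M)$, and shows that $w$ is constant on the recorded $2$-lines. Exchanging the actors gives the recorded $1$-lines, and the claim follows.

Next, the differential of $Q_\tau$ at $w\equiv1$ in a direction $\varphi$ is
$$\big[A_z(\varphi;s,t)-A_{z'}(\varphi;s,t)\big]-\big[A_z(\varphi;s,t')-A_{z'}(\varphi;s,t')\big].$$
By Lemma 7 again, all the differentials vanish together only when $\varphi$ is constant.

By homogeneity, we may normalize $w(M,M)=1$. Then $w$ ranges over a compact set of positive functions. A finite spanning family of our polynomials defines a map on this set that vanishes only at $w\equiv1$, where its differential is injective. Its norm is therefore at least a constant times $\max|w-1|$. Hence $d(\rho,\rho')=O(\varepsilon)$.

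**Step 2: two actors, with $m=2$ and a truncated file.** Write $w_{ab}=w(a,b)$, $p_s=EF(S+s-c_1)$ and $C_{st}=\Pr(Z_1=Z_2=1)$. Define
$$L_{st}=w_{10}(p_s-C_{st})+w_{11}C_{st},\qquad L^*_{st}=w_{01}(p_t-C_{st})+w_{11}C_{st}.$$
At actual ratings, (5) shows that these equal $N(x,y)P'(Z_1=1|x)$ and $N(x,y)P'(Z_2=1|y)$, up to $O(\varepsilon)$. Thus
$$Q_{(s,t,o)}(w)=L_{st}L_{oo}L^*_{so}L^*_{ot}-L^*_{st}L^*_{oo}L_{so}L_{ot}$$
is $O(\varepsilon)$ when $s,t,o$ are actual ratings.

These polynomials lie in the nine-dimensional space spanned by the products of a quadratic form in $(w_{10},w_{11})$ and a quadratic form in $(w_{01},w_{11})$. They vanish at $w\equiv1$, so their span has dimension at most eight. As in Step 1, for $K\ge24$ and almost every $\theta$, each element of this span is $O(\varepsilon)$ at $w$.

The span is closed, so it contains the limit as $o\to\infty$. In this limit $p_o\to1$, $C_{oo}\to1$, $C_{so}\to p_s$ and $C_{ot}\to p_t$. Expanding gives
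$$\lim_{o\to\infty}Q_{(s,t,o)}(w)=w_{11}^2\,(C_{st}-p_sp_t)\,\big[p_t\,w_{01}(w_{11}-w_{10})-p_s\,w_{10}(w_{11}-w_{01})\big].$$
The factor $C_{st}-p_sp_t$ is positive, as the covariance of two strictly increasing functions of $S$. Two different values of $p_s/p_t$ now give $w_{11}-w_{10}=O(\varepsilon)$ and $w_{11}-w_{01}=O(\varepsilon)$.

**Step 3: $J\ge3$.** Consider a recorded face on which the fixed actors have profile $K$. On this face, $P$ is an untruncated threshold model for two actors. The law of its violence has a positive bounded density with respect to that of $S$, and depends on $\theta$ only through $\theta_K$. For each $\theta_K$, Step 1 applies for almost every $(\theta_1,\dots,\theta_{K-1})$, since $K-1\ge3m^2$. There are finitely many faces, and every recorded line lies in one of them. Fubini's theorem and Section A.1 complete the proof. ∎

### A.4 Proof of Theorem 3

The main step concerns two actors.

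**Lemma 8.** *Let $J=m=2$. Suppose that $P,P'\in\mathcal P$ satisfy (5) on all four patterns, and that $P$ satisfies **A4**. Then $\det w:=w_{11}w_{00}-w_{10}w_{01}=O(\varepsilon)$.*

*Proof.* Let $x,y\in\{1,2,3\}$ be the profiles of the two actors. Put
$$p_x=P(Z_1=1|x),\quad q_y=P(Z_2=1|y),\quad C_{xy}=P(1,1|x,y),\quad p'_x=P'(Z_1=1|x).$$
Averaging **A4** over the other actor's injury shows that $p$ and $q$ are increasing, with gaps $\asymp1$. By (5), the conditional odds of $Z_1$ given $Z_2=b$ under $P'$ equal those under $P$ times $w_{1b}/w_{0b}$, up to $O(\varepsilon)$. So $p'$ is also increasing with gaps $\asymp1$. It is bounded away from $0$ and $1$.

Let $D_a=w_{a1}-w_{a0}$, $D=\max_a|D_a|$ and $D^*=\max_b|w_{1b}-w_{0b}|$. Exchanging the actors if necessary, assume that $D\le D^*$. Since $\det w=w_{00}D_1-w_{10}D_0$, there is nothing to prove if $D\le\Gamma\varepsilon$, where $\Gamma$ is a large constant. Assume that $D>\Gamma\varepsilon$.

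Eliminating $N(x,y)$ between the two equations (6) for $j=2$ gives
$$(1-p'_x)\big(w_{10}p_x+D_1C_{xy}\big)=p'_x\big(w_{00}(1-p_x)+D_0(q_y-C_{xy})\big)+O(\varepsilon). \tag{9}$$
By **A4**, both $C_{xy}$ and $q_y-C_{xy}$ increase by amounts $\asymp1$ from $y=1$ to $y=2$. Taking this difference in (9) shows, for $\Gamma$ large, that $D_0$ and $D_1$ have the same sign and that both have size $\asymp D$. Define
$$H_x=(1-p'_x)D_1+p'_xD_0,\qquad B_x=p'_xD_0/H_x .$$
Then $|H_x|\asymp D$, and $B_3-B_2=D_0D_1(p'_3-p'_2)/(H_2H_3)\asymp1$. Solving (9) for $C_{xy}$ gives numbers $A_x$ such that
$$C_{xy}=A_x+B_xq_y+O(\varepsilon/D). \tag{10}$$
The same argument with the actors exchanged shows that, for each $y$, $C_{xy}$ is an affine function of $p_x$ up to $O(\varepsilon/D^*)$, hence up to $O(\varepsilon/D)$.

Let $\nabla$ denote the second divided difference at the nodes $p_1,p_2,p_3$. We have just shown that $\nabla C_{\cdot y}=O(\varepsilon/D)$. By (10), $B_x=(C_{x2}-C_{x1})/(q_2-q_1)+O(\varepsilon/D)$, so $\nabla B=O(\varepsilon/D)$ too.

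Now multiply (9) by $D_0D_1/H_x$ and use $(1-p'_x)D_1/H_x=1-B_x$. The terms in $B_xC_{xy}$ cancel, which leaves
$$\det w\cdot p_xB_x=D_1(w_{00}+D_0q_y)B_x-D_0w_{10}\,p_x-D_0D_1C_{xy}+O(\varepsilon D).$$
Apply $\nabla$ at fixed $y$. The right-hand side becomes $O(\varepsilon)$. On the left-hand side,
$$\nabla(pB)=\frac{B_3-B_2}{p_3-p_2}+p_1\nabla B .$$
The first term is $\asymp1$ and the second is $O(1/\Gamma)$. For $\Gamma$ large, it follows that $\det w=O(\varepsilon)$. ∎

**The right-hand inequality in (3).** Apply Lemma 8 on every recorded face, or directly if $J=2$. The mixed second differences of $\log w$ on these faces are $O(\varepsilon)$. In the untruncated case, $\log w$ is therefore affine on the cube up to $O(\varepsilon)$. In the truncated case, the same holds on each facet $\{z_k=1\}$. These facets cover $\mathcal Z$, and the $k$th one contains $\mathbf 1$ and all $\mathbf 1-e_j$ with $j\ne k$. In both cases, $\iota=O(\varepsilon)$.

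Consequently, the left-hand side of (6) equals $w(\zeta,0)\,P(Z_{-j}=\zeta|x_{-j})\,u_j(\zeta,x_j)+O(\varepsilon)$, where $u_j$ is taken at $\lambda_j$. For fixed $x_{-j}$, $u_j(\zeta,y)$ is thus a function of $\zeta$ times a function of $y$, up to $O(\varepsilon)$. Hence $\sigma_j(\lambda_j)=O(\varepsilon)$. It remains to take the infimum over $P'$.

**The left-hand inequality in (3).** Let $\sigma=\sum_j\sigma_j(\lambda_j)$. Since $\delta\le1$, we may assume that $\iota+\sigma$ is small. We construct a competitor. Put
$$\nu(z|x)=P(z|x)\prod_j\lambda_j^{z_j},$$
and write $\approx$ for equality up to a factor $1+O(\sigma)$. The $\nu$-mass of a recorded $j$-line $\zeta$ is $u_j(\zeta,x_j)$ times a factor free of $x_j$. By the definition of $\sigma_j$, the ratio of the masses of two nonempty unions of recorded $j$-lines does not depend on $x_j$, up to $\approx$.

We need $N(x)\asymp1$ such that the mass of each recorded $j$-line, divided by $N(x)$, does not depend on $x_j$, up to $\approx$. In the untruncated case, the total mass has this property.

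In the truncated case, let $N_k(x)=\nu(z_k=1|x)$. The set $\{z_k=1\}$ is a union of recorded $j$-lines for every $j\neq k$. Up to $\approx$, the ratio $N_k/N_{k'}$ therefore depends on $(x_k,x_{k'})$ only. Since $J\ge3$, we can evaluate $N_1/N_2=(N_1/N_3)(N_3/N_2)$ at $x_3=1$, and obtain $N_1/N_2\approx h_1(x_1)h_2(x_2)$ with $h_1,h_2\asymp1$. Take
$$N=N_1/h_1(x_1)\approx N_2\,h_2(x_2).$$
The first expression has the required property for $j\ne1$, and the second for $j=1$. Multiply $N$ by a constant so that $\nu/N$ has mass at most $1/2$ on $\mathcal Z$, and put the remaining mass on the zero pattern.

In both cases we obtain a conditional law $\widetilde P$, equal to $\nu/N$ on $\mathcal Z$, with entries $\asymp1$. It satisfies the equations **A1** up to $O(\sigma)$. For recorded lines this holds by construction, and for the remaining line it follows by subtraction from $1$.

These equations are linear with fixed coefficients. Some array $P'$ within $O(\sigma)$ of $\widetilde P$ therefore satisfies them exactly and has total mass one for each $x$. For small $\sigma$ it is positive, so $P'\in\mathcal P$. Finally, $\rho'\widetilde P(\cdot|x)$ is proportional to $\rho P(\cdot|x)$ on $\mathcal Z$, up to a factor $1+O(\iota)$. Hence $\delta(\rho')\lesssim\iota+\sigma$.

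If $\iota=\sigma=0$, this construction is exact and $\rho'$ is compatible. The converse follows from the right-hand inequality. ∎

### A.5 Proof of Corollary 4

Let $\ell_\zeta(S)=\Pr(Z_{-j}=\zeta|x_{-j},S)$, so that $\pi_j(\zeta,y)=E[g_y\ell_\zeta]/E\ell_\zeta$. Then **A4** holds for some $\eta>0$.

(a) By Theorem 3, reporting fails to be identified if and only if $\sigma_j(\lambda)=0$ for some $j$ and some $\lambda\ne1$. Put
$$U_y=1+(\lambda-1)g_y=(\lambda-1)(g_y-\kappa),\qquad\kappa=1/(1-\lambda).$$
As $\lambda$ ranges over $(0,\infty)\setminus\{1\}$, $\kappa$ ranges over the complement of $[0,1]$. We have $u_j(\zeta,y)=E[U_y\ell_\zeta]/E\ell_\zeta$. It suffices to show that $\sigma_j(\lambda)=0$ if and only if the variables $U_y(S)$ are proportional. Proportionality clearly implies $\sigma_j(\lambda)=0$.

Conversely, let $\sigma_j(\lambda)=0$ and fix $y,y'$. For each $x_{-j}$ there is a number $a$ such that $H=U_y-aU_{y'}$ satisfies $E[H\ell_\zeta]=0$ for all recorded $\zeta$. Note that $H$ is a linear combination of $1$, $g_y$ and $g_{y'}$.

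In the untruncated case, summing over $\zeta$ gives $EH=0$, so $a$ does not depend on $x_{-j}$. Summing over the $\zeta$ with $\zeta_i=1$ gives $E[Hg_x]=0$ for every profile $x$. Hence $EH^2=0$.

In the truncated case, the latter sum gives $E[Hg_{x_i}]=0$ for each $i\ne j$. So $a$ is a function of $x_i$ alone for two different actors $i$, and is therefore constant. Summing over the $\zeta$ with $\zeta_i=\zeta_k=1$ also gives $E[Hg_xg_{x'}]=0$ for all $x,x'$. Hence $E[H^2g_1]=0$. In both cases $H=0$ almost surely.

(b) Here $g_y(s)=F(s+\theta_y-c_1)$. Constants may depend on $F$, $\theta$, $c_1$ and the interval containing $S$. By Theorem 3, it suffices to prove that $\sigma_j(\lambda)\asymp|\lambda-1|\operatorname{Var}(S)$ for $\lambda\in[\eta^2,\eta^{-2}]$.

The functions $g_y$ and $\ell_\zeta$ are Lipschitz, so $\pi_j(\zeta,y)=Eg_y+O(\operatorname{Var}S)$. Thus $u_j(\zeta,y)-u_j(\zeta',y)=O(|\lambda-1|\operatorname{Var}S)$, which gives the upper bound.

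For the lower bound, let $\zeta$ consist of ones, and let $\zeta'$ be obtained by setting its coordinate $i$ to zero. Both lines are recorded. For some $k\asymp1$, we have $u_j(\zeta,y)=k\,u_j(\zeta',y)+O(\sigma_j(\lambda))$ for all $y$. Define
$$r(\zeta)=\frac{\pi_j(\zeta,3)-\pi_j(\zeta,2)}{\pi_j(\zeta,2)-\pi_j(\zeta,1)} .$$
Taking differences in $y$ gives $|\lambda-1|\,|r(\zeta)-r(\zeta')|\lesssim\sigma_j(\lambda)$.

Let $h=(g_3-g_2)/(g_2-g_1)$ and $o=g_{x_i}/(1-g_{x_i})$. Let $E_*$ refer to the law of $S$ reweighted by $(g_2-g_1)\ell_{\zeta'}\asymp1$. Then
$$r(\zeta)-r(\zeta')=\operatorname{Cov}_*(h,o)/E_*o .$$
We have $o'\asymp1$. The logarithmic derivative of $g_{y+1}-g_y$ at $s$ is a weighted average of $(\log f)'$ over $[s+\theta_y-c_1,\,s+\theta_{y+1}-c_1]$. Since $(\log f)'$ is strictly decreasing, $h'$ is negative, and $-h'\asymp1$ by compactness. Writing the covariance with two independent copies of $S$ gives $|\operatorname{Cov}_*(h,o)|\asymp\operatorname{Var}(S)$. ∎

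### A.6 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* By Hoeffding's inequality [11] and a union bound, $\|\widehat T-T_{P,\rho}\|\le\varepsilon_n$ with probability at least $1-\alpha$. On this event, (a) follows from the triangle inequality.

For (b), take $P'\in\mathcal P$ and $\varepsilon=\|T_{P,\rho}-T_{P',\rho'}\|$. Since $T_{P,\rho}\ge\eta^2$, the chi-square divergence of $T_{P',\rho'}(\cdot|x)$ from $T_{P,\rho}(\cdot|x)$ is at most $m^J\varepsilon^2/\eta^2$. So is the Kullback–Leibler divergence. By Pinsker's inequality, the two laws of the sample are within $\varepsilon\sqrt{nm^J}/\eta$ in total variation. Under $(P',\rho')$, the set $\mathcal C'$ contains $\rho'$ with probability at least $1-\alpha$. Taking the infimum over $P'$ concludes. ∎

*Proof of Proposition 6.* Let $\bar\rho=\Pr(R=1|Z\in\mathcal Z)$ and
$$\widetilde{\mathcal R}(s)=\frac{\bar\rho^{\,2}}{n(n-1)}\sum_{i\ne i'}\frac{\ell(s,O^i,O^{i'})}{\rho(Z^i)\rho(Z^{i'})} .$$
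By **A2**, this is a U-statistic with mean $\mathcal R(s)$ and kernel in $[0,\eta^{-2}]$. Hoeffding's inequality for U-statistics [11] bounds the probability of a deviation larger than $t$ by $2\exp(-2\lfloor n/2\rfloor\eta^4t^2)$. With probability at least $1-\alpha$, all $L$ deviations are therefore at most $t=\eta^{-2}\sqrt{\log(2L/\alpha)/(n-1)}$.

By Proposition 5(a) and (1), $d(\rho,\widehat\rho)\le2C\varepsilon_n$ with probability at least $1-\alpha$. Up to a common factor, the estimated weight of each pair is then between $1$ and $e^{4C\varepsilon_n}$ times its true weight. On both events, for every $k$,
$$\mathcal R(s_{\widehat k})\le\widetilde{\mathcal R}(s_{\widehat k})+t\le e^{4C\varepsilon_n}\widetilde{\mathcal R}(s_k)+t\le e^{4C\varepsilon_n}\big(\mathcal R(s_k)+2t\big).\qquad∎$$

## References

[1] E. Amoros, J-L. Martin, and B. Laumon. Under-reporting of road crash casualties in France. *Accident Analysis & Prevention*, 38:627–635, 2006.

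[2] E. Amoros, J-L. Martin, and B. Laumon. Estimating non-fatal road casualties in a large French county, using the capture–recapture method. *Accident Analysis & Prevention*, 39:483–490, 2007.

[3] T. W. Anderson and H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 20:46–63, 1949.

[4] I. Andrews and M. Kasy. Identification of and correction for publication bias. *American Economic Review*, 109:2766–2794, 2019.

[5] E. Bareinboim, J. Tian, and J. Pearl. Recovering from selection bias in causal and statistical inference. In *Proceedings of the 28th AAAI Conference on Artificial Intelligence*, 2014.

[6] X. D'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154:1–15, 2010.

[7] L. Evans. Double pair comparison: a new method to determine how occupant characteristics affect fatality risk in traffic crashes. *Accident Analysis & Prevention*, 18:217–227, 1986.

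[8] R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*, 2015.

[9] W. J. Ewens and N. C. E. Shute. A resolution of the ascertainment sampling problem. I. Theory. *Theoretical Population Biology*, 30:388–412, 1986.

[10] R. A. Fisher. The effect of methods of ascertainment upon the estimation of frequencies. *Annals of Eugenics*, 6:13–25, 1934.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[12] S. D. Levitt and J. Porter. Sample selection in the estimation of air bag and seat belt effectiveness. *Review of Economics and Statistics*, 83:603–615, 2001.

[13] Z. Ouni, C. Denis, C. Chauvel, and A. Chambaz. Contextual ranking by passive safety of generational classes of light vehicles. Preprint hal-01194515v2, 2016.

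[14] R. L. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 66:403–411, 1979.

[15] G. Tang, R. J. A. Little, and T. E. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90:747–764, 2003.
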